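# The growth threshold for solving generalized eigenvalue problems on a quantum computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shao and Liu extended quantum phase estimation to generalized eigenvalue problems $Ax=\lambda Bx$ in which $B$ is invertible and $M=B^{-1}A$ is diagonalizable with real eigenvalues. Their cost is proportional to the condition number of the eigenvectors, which bounds the solutions of $Bx'=iAx$ for all time. We determine how far this bound on the solutions can be relaxed. Suppose that $\|e^{itM}\|\le e^{\omega(|t|)}$, where $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing. For any sufficiently small precision $\epsilon$, we prove that the worst-case number of block-encoding queries is bounded independently of the dimension if and only if $\int_1^\infty\omega(t)t^{-2}\,dt<\infty$. We also give upper and lower bounds for every such $\omega$, which agree up to logarithmic factors and up to constants in the exponent and in $\epsilon$. As an application, suppose in addition that $A,B$ are Hermitian and $B$ has at most $k$ negative eigenvalues. For fixed $k$ and fixed normalizations, $\widetilde\Theta(\epsilon^{-2k-1})$ queries to $A$ are necessary and sufficient.

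## I. Introduction

Quantum phase estimation (QPE) [2] attaches to each eigenvector of a Hermitian matrix an estimate of its eigenvalue. It accepts any superposition of eigenvectors, and its query cost does not depend on the dimension. Shao and Liu [1], following [3], carried this over to the generalized eigenvalue problem (GEP) $Ax=\lambda Bx$ when $M=B^{-1}A$ is diagonalizable with real eigenvalues. They replace Hamiltonian simulation by the ordinary differential equation (ODE) $Bx'=iAx$. The condition number $\kappa_E$ of the eigenvector matrix enters their complexity because $\|e^{itM}\|\le\kappa_E$ for all $t$.

However, $\kappa_E$ can be enormous while the solutions grow slowly, so one would like to replace it by the actual growth. To solve an ODE up to time $T$, only the growth up to time $T$ matters [4]. Similarly, for an input close to one eigenvector, the cost of Low and Su [5] depends on the growth of Chebyshev polynomials of the matrix up to degree $O(1/\epsilon)$. For superpositions, Alase and Karuvade [6] use a Kreiss constant, but their bound retains the fourth power of an eigenvector condition number. Other recent algorithms assume few eigenvalues in the input [7], a spectral gap [8], or a pair that reduces to a Hermitian matrix [9].

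In this paper we show that, for superpositions, no bound on the growth up to a finite time is enough. The cost is governed by an integral over arbitrarily late times. To our knowledge, neither this threshold nor the resulting query bounds were known.

### A. Problem setting

An *instance* consists of $n\times n$ matrices $A,B$ and a unit vector $\phi$. Throughout, $B$ is invertible and $M=B^{-1}A$ is diagonalizable, with real eigenvalues $\lambda_j$ and eigenvectors $E_j$. We write $\phi=\sum_j\beta_jE_j$ and call $\lambda_j$ *present* in $\phi$ if $\beta_j\ne0$.

The algorithm queries exact block-encodings $U_A,U_B$ of $A/\alpha_A,B/\alpha_B$ and a unitary $U_\phi$ that prepares $\phi$. Inverse and controlled queries are allowed. It knows a bound $b\ge\|B^{-1}\|$. We put
$$\Lambda=\alpha_Ab\ge\|M\|,\qquad \kappa=\alpha_Bb\ge1 .$$
The following is Problem 1 of [1] with the output error made explicit.

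**Problem 1 (QGEP).** Output a state within trace distance $\delta$ of a *labelled state*. This is a unit vector proportional to $\sum_j\beta_j|\chi_j\rangle|E_j\rangle$, where each $|\chi_j\rangle$ is a unit vector supported on basis states representing numbers within $\epsilon$ of $\lambda_j$.

Given a class of instances, let $Q_A$ be the supremum over $n$ of the least worst-case number of queries to $U_A$ that solves Problem 1 with $\delta=1/10$, the other oracles being free. Define $Q_B$ and $Q_\phi$ likewise. All our lower bounds hold for a weaker task: output, with probability $2/3$, a number within $\epsilon$ of some eigenvalue present in $\phi$.

A *weight* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ for which $\omega(t)/t$ is nonincreasing. Let $\mathcal C_\omega$ be the class of instances with
$$\|e^{itM}\|\le e^{\omega(|t|)}\qquad(t\in\mathbb R).$$
The promise of [1] gives the constant weight $\log\kappa_E$. Define
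$$\mathcal I(T)=\int_T^\infty\frac{\omega(t)}{t^2}\,dt,\qquad \tau(\epsilon)=\inf\{T>0:\mathcal I(T)\le\epsilon\},$$
with $\tau=\infty$ when the integral diverges.

### B. Our result

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\omega$ be a weight and $0<\epsilon\le\Lambda/240$. On the class $\mathcal C_\omega$,*
$$c\,\frac\Lambda\epsilon\,e^{\epsilon\tau(200\epsilon)}\ \le\ Q_A\ \le\ \widetilde O\Big(\frac\Lambda\epsilon\,e^{\epsilon\tau(\epsilon/50)}\Big).$$
*If $\kappa\ge8$, the same bounds hold for $Q_B/\kappa$. Also $Q_\phi\ge c\,e^{\epsilon\tau(200\epsilon)}$. In particular, $Q_A$ is finite if and only if $\int_1^\infty\omega(t)t^{-2}dt<\infty$.*

The table gives some consequences as $\epsilon\to0$ with all other parameters fixed. The first three rows follow by evaluating $\tau$, and the last two are proved in Section V.

| Promise on the instance | $Q_A$ |
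|---|---|
| $\omega(t)=t^a$, $0<a<1$ | $\exp\Theta(\epsilon^{-a/(1-a)})$ |
| $\omega(t)=t/\log^\gamma(e^\gamma+t)$, $\gamma>1$ | $\exp\exp\Theta(\epsilon^{-1/(\gamma-1)})$ |
| $\omega(t)=t/\log(e+t)$ | $\infty$ |
| $A,B$ Hermitian, $B$ has at most $k$ negative eigenvalues | $\widetilde\Theta(\epsilon^{-2k-1})$ |
| Henrici's departure from normality of $M$ is at most $\nu$ | $\exp\Theta(\nu^2/\epsilon^2)$ |

In the third row, instances of dimension $n$ need a number of queries exponential in a power of $n$ (Corollary 11). The weights $\omega(t)=\eta t$ also give $Q_A=\infty$, however small $\eta>0$ is. So a good bound on the growth over any fixed time interval does not suffice.

The fourth row shows that each negative eigenvalue of $B$ costs two more powers of $1/\epsilon$ than the symmetric case. Its hard instances also attain the bound $\kappa_E\Lambda/\epsilon$ of [1].

We also obtain a criterion that does not mention the ODE. If the singular values of the skew-Hermitian part of $M$ are bounded by a nonincreasing sequence $(s_j)$, then $Q_A$ is finite exactly when $\sum_js_j/j<\infty$ (Corollary 14).

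We count queries only. For a general weight we do not determine the constant in the exponent. We also do not exploit a bound $\rho<\Lambda$ on the eigenvalues, as [1] does.

### C. Summary of our techniques

The integral condition is the classical non-quasianalyticity condition of Beurling and Domar [10, 11]. Lyubich and Matsaev [12] used such conditions to construct spectral subspaces of operators. Our contribution is to turn the condition into quantitative bounds on query complexity.

The algorithm keeps the plan of [1]: prepare a history state of the ODE and apply a Fourier transform. We multiply the history by a window, as in tapered QPE [13]. The window is band-limited, so the tails of the labels vanish exactly and non-orthogonal eigenvectors cannot amplify them. It is a variant of Ingham's infinite product [14]. We make it positive and monotone, so that it can be built into the linear system and no postselection is needed.

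For the lower bound, $M$ is differentiation on a weighted space of trigonometric polynomials. We construct two almost parallel vectors whose eigenvalues lie in disjoint intervals. This is a finite-dimensional, quantitative form of Krein's theorem on the prediction of stationary processes [15], with the extra property $\|M\|=O(\epsilon)$. The hybrid argument [16] then applies. Almost parallel eigenvectors were used for lower bounds on ODE solvers in [17].

### D. Organization of the paper

Section II collects the preliminaries. Section III gives the algorithm and Section IV the lower bound. Section V treats Hermitian pairs and nearly Hermitian matrices. The appendices contain one growth estimate and a remark on the linear system of [1].

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\operatorname{Re}M=(M+M^\dagger)/2$ and $\operatorname{Im}M=(M-M^\dagger)/2i$. Logarithms are natural. The letters $c,C$ denote positive absolute constants. $\widetilde O(X)$ hides factors polylogarithmic in $X$, $\kappa$ and $1/\delta$.

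## II. Preliminaries

### A. Weights

A weight is subadditive, because
$$\omega(s+t)=s\,\frac{\omega(s+t)}{s+t}+t\,\frac{\omega(s+t)}{s+t}\le\omega(s)+\omega(t).$$
The minimum of two weights is a weight. Monotonicity gives
$$\omega(T)\le T\,\mathcal I(T).\tag{1}$$

Little is lost by considering only weights. For any family of instances, the function $\omega_0(t)=\sup_M\max_{|s|\le t}\log\|e^{isM}\|$ is nondecreasing and subadditive. Hence $\omega(t)=\sup_{s>0}\omega_0(s)\min\{1,t/s\}$ is a weight with $\omega_0\le\omega\le2\omega_0$.

### B. Block-encoding

A unitary is an $\alpha$-block-encoding of $X$ if its top-left block is $X/\alpha$. Block-encodings can be multiplied and linearly combined, and their normalizations then multiply and add [18]. We use two further results.

**Lemma 2 ([18, Theorem 41]).** *For $0<\eta<1/2$, a unitary whose top-left block is within $\eta$ of $B^{-1}/(4b)$ can be built from $O(\kappa\log(\kappa/\eta))$ queries to $U_B$.*

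**Lemma 3 ([19]).** *Suppose we are given an $\alpha$-block-encoding of an invertible matrix $S$, a bound $\beta\ge\|S^{-1}\|$, and a unitary preparing $v$. Then a state within trace distance $\delta$ of $S^{-1}v/\|S^{-1}v\|$ can be prepared with $O(\alpha\beta\operatorname{polylog}(1/\delta))$ uses of each unitary.*

## III. Quantum differential method for growing solutions

In this section $\epsilon\le\Lambda$, the instance belongs to $\mathcal C_\omega$, and $T$ satisfies
$$\epsilon T\ge250,\qquad \mathcal I(T)\le\epsilon/50.\tag{2}$$

### A. A monotone band-limited window

**Lemma 4.** *There is a symmetric random variable $X$ with $|X|\le\epsilon$ whose characteristic function $g$ is positive, is nonincreasing in $|t|$, and satisfies*
$$g(t)\le e^{-2\omega(|t|)-\epsilon T/100}\,(T/t)^2\qquad(|t|\ge T).\tag{3}$$
*Moreover, $g(t)\ge1/2$ for $|t|\le1/\epsilon$.*

*Proof.* The density $\frac32(1-|x|)^2$ on $[-1,1]$ has characteristic function
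$$u(s)=6(s-\sin s)/s^3>0 .$$
Let $v(s)=s-3\sin s/(2+\cos s)$. Then $v(0)=0$ and $v'(s)=(1-\cos s)^2/(2+\cos s)^2\ge0$. Hence $u'(s)=-6(2+\cos s)v(s)/s^4\le0$ for $s>0$. Also $u(5)\le36/125<1/e$.

For $j\ge0$, put $a_j=5/(2^jT)$ and $n_j=\lceil2\omega(2^{j+1}T)\rceil+2$. Then increase $n_0$ by $\lceil\epsilon T/100\rceil$. Integrating over $[2^{j+1}T,2^{j+2}T]$ shows that $\sum_j\omega(2^{j+1}T)/(2^jT)\le4\mathcal I(T)$. So by (2),
$$\sum_jn_ja_j\le40\,\mathcal I(T)+\frac{35}T+\frac\epsilon{20}\le\epsilon .$$

Let $X$ be a sum of independent variables, of which $n_j$ have the above density scaled by $a_j$. Then $|X|\le\epsilon$ and $g(t)=\prod_ju(a_jt)^{n_j}$. This product is monotone in $|t|$. It is positive because $1-u(s)\le s^2$ and $\sum_j n_ja_j^2<\infty$.

If $2^jT\le|t|<2^{j+1}T$, then
$$g(t)\le e^{-(n_0+\dots+n_j)}\le e^{-2\omega(|t|)-\epsilon T/100-2(j+1)},$$
which gives (3). Finally, $g(t)=\mathbb E\cos(Xt)\ge\cos1$ for $|t|\le1/\epsilon$. ∎

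### B. Analysis of the error and condition number

Set
$$h=1/\Lambda,\quad U=e^{ihM},\quad L=\lceil\Lambda T\rceil,\quad p=2L+1,\quad g_l=g(lh).$$
For $l\in\mathbb Z$ let $x_l=g_lU^l\phi$. The windowed history is $\mathbf x=\sum_{|l|\le L}|l\rangle x_l$. We use the Fourier transform
$$\mathcal F|l\rangle=p^{-1/2}\sum_{|k|\le L}e^{-2\pi ikl/p}|k\rangle,$$
and let $|k\rangle$ represent the number $\mu_k=2\pi k/(ph)$.

**Proposition 5 (Error analysis).** *Let $\zeta=\epsilon Te^{-\epsilon T/100}$. If $\zeta$ is smaller than an absolute constant, then $(\mathcal F\otimes I)\mathbf x/\|\mathbf x\|$ is within $O(\zeta)$ of a labelled state.*

*Proof.* Consider the periodized history $\mathbf y=\sum_{|l|\le L}|l\rangle\sum_{m\in\mathbb Z}x_{l+mp}$, which converges by (3). We have
$$(\mathcal F\otimes I)\mathbf y=\sum_{|k|\le L}|k\rangle f_k(M)\phi,\qquad f_k(\lambda)=p^{-1/2}\sum_{l\in\mathbb Z}g_le^{ilh(\lambda-\mu_k)}.$$

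*Support.* Comparing Fourier coefficients shows that $\frac1{2\pi}\sum_lg_le^{il\vartheta}$ is a continuous density of $hX$ modulo $2\pi$. It therefore vanishes outside $[-h\epsilon,h\epsilon]+2\pi\mathbb Z$. Now $h\epsilon\le1$ and $h|\lambda_j-\mu_k|<\pi+1<2\pi-1$. So $f_k(\lambda_j)=0$ unless $|\lambda_j-\mu_k|\le\epsilon$.

*Normalization.* Put $c_m=\sum_lg_lg_{l+mp}$. For real $\lambda$,
$$\sum_k|f_k(\lambda)|^2=c_0(1+r(\lambda)),\qquad r(\lambda)=\sum_{m\ne0}\frac{c_m}{c_0}e^{imph\lambda}.$$
Lemma 4 gives $c_0\ge\Lambda/(4\epsilon)$ and $\sum_lg_l=O(\Lambda T)$. Let $t_m=|m|ph/2\ge|m|T$. One of $|l|$ and $|l+mp|$ is at least $|m|p/2$, so $c_m\le2g(t_m)\sum_lg_l$. Also $\|e^{imphM}\|\le e^{2\omega(t_m)}$. By (3),
$$\|r(M)\|\le O(\epsilon T)\sum_{m\ne0}e^{-\epsilon T/100}m^{-2}=O(\zeta).$$
For small $\zeta$, the vectors
$$|\chi_j\rangle=\big(c_0(1+r(\lambda_j))\big)^{-1/2}\sum_kf_k(\lambda_j)|k\rangle$$
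are therefore well defined. They are unit vectors with the required support, and
$$\sum_j\beta_j|\chi_j\rangle|E_j\rangle=c_0^{-1/2}\big(I\otimes(I+r(M))^{-1/2}\big)(\mathcal F\otimes I)\mathbf y .$$
The binomial series gives $\|(I+r(M))^{-1/2}-I\|=O(\zeta)$.

*Truncation.* For $|l|\le L$ and $m\neq0$ we have $|l+mp|h\ge|m|T$. So (3) gives $\|x_{l+mp}\|\le e^{-\omega(T)-\epsilon T/100}m^{-2}$, and
$$\|\mathbf y-\mathbf x\|=O\big(\sqrt p\,e^{-\omega(T)-\epsilon T/100}\big).$$
For $|l|\le\Lambda/\epsilon$ we have $\|x_l\|\ge g_l/\|U^{-l}\|\ge e^{-\omega(T)}/2$. Hence $\|\mathbf x\|\ge\frac12\sqrt{\Lambda/\epsilon}\,e^{-\omega(T)}$, and $\|\mathbf y-\mathbf x\|=O(\zeta)\|\mathbf x\|$. The three steps together prove the claim. ∎

The vector $\mathbf x$ solves the linear system $S\mathbf x=|0\rangle\phi$, where
$$S=I-K_+\otimes U-K_-\otimes U^{-1},\qquad K_\pm=\sum_{l=1}^L\frac{g_l}{g_{l-1}}\,|\pm l\rangle\langle\pm(l-1)| .\tag{4}$$

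**Proposition 6 (Condition number).** *We have $\|S^{-1}\|\le p\,e^{\omega(T)+1}$. For $0<\eta<1/2$, there is an $O(1)$-block-encoding of a matrix within $O(\eta)$ of $S$. It uses $O(\log(1/\eta))$ queries to $U_A$ and $O(\kappa\log^2(\kappa/\eta))$ queries to $U_B$.*

*Proof.* The $(l,l')$ block of $S^{-1}$ is $(g_l/g_{l'})U^{l-l'}$ if $l'$ lies between $0$ and $l$ inclusive, and is zero otherwise. By monotonicity, $g_l/g_{l'}\le1$. Also $|l-l'|h\le T+h$ and $\|hM\|\le1$. So every block has norm at most $e^{\omega(T)+1}$, which gives the first claim.

Lemma 2 and one query to $U_A$ encode $hM/4=(B^{-1}/4b)(A/\alpha_A)$ to error $\eta$. Truncate the series $U^{\pm1}=\sum_m(\pm4i)^m(hM/4)^m/m!$ at order $O(\log(1/\eta))$. This encodes $U^{\pm1}$ to error $O(\eta)$ with normalization at most $e^4$. The matrices $K_\pm$ are known contractions, so (4) gives the block-encoding. ∎

### C. Main result

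**Theorem 7.** *Let $0<\epsilon\le\Lambda$ and $0<\delta\le1/10$. Suppose that $\mathcal I(T)\le\epsilon/50$ and $T\ge C\epsilon^{-1}\log(1/\delta)$, for a sufficiently large absolute constant $C$. Put*
$$W=\Lambda T\,e^{\omega(T)} .$$
*Then Problem 1 can be solved on $\mathcal C_\omega$ with $\widetilde O(W)$ queries to $U_A$ and $U_\phi$, and $\widetilde O(\kappa W)$ queries to $U_B$.*

*Proof.* The algorithm has three steps.

1. Build the block-encoding of Proposition 6 with $\eta=c\delta/W$.
2. Apply Lemma 3, with error $\delta/3$, to the right-hand side $|0\rangle\phi$.
3. Apply $\mathcal F$ to the first register.

We have $\|S^{-1}\|=O(W)$. For small $c$, the error in step 1 therefore changes the normalized solution by at most $\delta/3$, and the inverse still has norm $O(W)$. For large $C$, condition (2) holds and the error in Proposition 5 is at most $\delta/3$. The query counts follow from Lemma 3 and Proposition 6. ∎

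For the constant weight $\log\kappa_E$ we may take $T=O(\epsilon^{-1}\log(\kappa_E/\delta))$, which gives $W=\widetilde O(\kappa_E\Lambda/\epsilon)$. This recovers the bound of [1] for $\rho=\Lambda$, by an independent proof (see Appendix B).

## IV. Lower bound for growing solutions

### A. Reduction to a geometric statement

Call two sets of reals *separated* if their distance exceeds $2\epsilon$. All matrices $M,M_0,M_1$ below are diagonalizable with real eigenvalues.

**Lemma 8.** *Suppose that $\|M_0\|,\|M_1\|\le\Lambda/4$, and that the eigenvalues of $M_0$ present in $\phi$ are separated from those of $M_1$ present in $\phi$. Put $\Delta=\|M_0-M_1\|$.*

1. *For any unitary $J$, solving both instances $(JM_i/b,\ J/b,\ \phi)$ takes $\Omega(\Lambda/\Delta)$ queries to $U_A$.*
2. *If $\kappa\ge8$, solving both instances $(\alpha_AI,\ \alpha_A(\frac\Lambda2I+M_i)^{-1},\ \phi)$ takes $\Omega(\kappa\Lambda/\Delta)$ queries to $U_B$.*

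*Proof.* Encode a contraction $X$ by
$$V(X)=\begin{bmatrix}X&(I-XX^\dagger)^{1/2}\\(I-X^\dagger X)^{1/2}&-X^\dagger\end{bmatrix}.$$
If $\|X_0\|,\|X_1\|\le1/2$, the power series of the square root gives $\|V(X_0)-V(X_1)\|\le2\|X_0-X_1\|$.

In each part, the two instances differ in a single oracle, and a correct output tells them apart. Replacing the queries one at a time shows that $q$ queries change the final state by at most $2q\|X_0-X_1\|$. So $q=\Omega(1/\|X_0-X_1\|)$.

In part 1, $X_i=JM_i/\Lambda$. In part 2, the second matrix $B_i$ of the pair satisfies $\|B_i^{-1}\|\le3b/4$, and $X_i=(\Lambda/\kappa)(\frac\Lambda2I+M_i)^{-1}$. Thus $\|X_i\|\le4/\kappa\le1/2$ and $\|X_0-X_1\|\le16\Delta/(\kappa\Lambda)$. ∎

**Corollary 9.** *Let $\|M\|\le\Lambda/4$. Let $\phi_0,\phi_1$ be unit vectors whose present eigenvalues are separated, and put $\theta=\|\phi_0-\phi_1\|$. Consider a class that contains all instances in which $B^{-1}A$ is unitarily similar to a real shift of $M$. Then*
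$$Q_\phi=\Omega(1/\theta),\qquad Q_A=\Omega\Big(\frac\Lambda{\theta\|M\|}\Big),$$
*and $Q_B=\Omega(\kappa\Lambda/(\theta\|M\|))$ if $\kappa\ge8$.*

*Proof.* Let $R$ act on $\operatorname{span}\{\phi_0,\phi_1\}$ as the element of $SU(2)$ with $R\phi_1=\phi_0$, and as the identity on the orthogonal complement. On that plane $(R-I)^\dagger(R-I)$ is scalar, so $\|R-I\|=\theta$.

The state oracles $U_{\phi_1}$ and $U_{\phi_0}=RU_{\phi_1}$ differ by $\theta$. The hybrid argument for the fixed pair $(M/b,I/b)$ gives the first bound.

For the others, apply Lemma 8 to $M_0=M$, $M_1=RMR^\dagger$ and $\phi=\phi_0$. Here $\Delta\le2\theta\|M\|$. ∎

### B. The hard instances

**Proposition 10.** *Let $\omega$ be a weight and $1/\epsilon\le T_0<T_1<\infty$, and suppose that*
$$\int_{T_0}^{T_1}\frac{\omega(t)}{t^2}\,dt\ge200\epsilon .$$
*Then there are a diagonalizable matrix $M$ with real eigenvalues, of size at most $30\epsilon T_1$, and unit vectors $\phi_0,\phi_1$ such that:*

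1. *$\|M\|\le60\epsilon$ and $\|e^{itM}\|\le e^{\omega(|t|)}$ for all real $t$;*
2. *the eigenvalues present in $\phi_0$ lie in $[0,2\epsilon]$, and those present in $\phi_1$ lie in $[5\epsilon,29\epsilon]$;*
3. *$\|\phi_0-\phi_1\|\le Ce^{-\epsilon T_0}$.*

*Proof.* **Step 1: a product that grows fast on the imaginary axis.** Let $t_j=2^jT_0$, and let $\ell$ be the largest index with $t_\ell\le T_1$. Put $m_j=\lfloor\omega(t_j)/4\rfloor$ and $m_{-1}=0$. Form a list that contains the frequency $1/t_j$ exactly $m_j-m_{j-1}$ times, for $0\le j\le\ell$.

Since $\omega(t)/t$ is nonincreasing, $\int_{t_j}^{2t_j}\omega(t)t^{-2}dt\le\omega(t_j)/t_j$. Summation by parts now bounds the total of the list:
$$\sum_{j=0}^\ell\frac{m_j-m_{j-1}}{t_j}\ \ge\ \frac12\sum_{j=0}^\ell\frac{m_j}{t_j}\ \ge\ \frac18\sum_{j=0}^\ell\frac{\omega(t_j)}{t_j}-\frac1{T_0}\ \ge\ 24\epsilon .$$
Each frequency is at most $1/T_0\le\epsilon$. So there is a sublist $\xi_1,\dots,\xi_q$ whose sum lies in $[20\epsilon,21\epsilon]$. Define
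$$P(z)=\prod_{j=1}^q(2-e^{i\xi_jz}).$$

For real $t$ we have $|2-e^{i\xi t}|^2=5-4\cos\xi t$, and hence
$$\log|2-e^{i\xi t}|\le\min\{\log3,\ \xi^2t^2,\ \xi|t|\}.$$
Let $t>0$. At most $\omega(t)/4$ of the chosen frequencies are at least $1/t$. The remaining ones contribute to $\log|P(\pm t)|$ at most
$$\sum_{t_j>t}\frac{\omega(t_j)}4\,\frac{t^2}{t_j^2}\ \le\ \frac{\omega(t)}4\sum_{t_j>t}\frac t{t_j}\ \le\ \frac{\omega(t)}2 .$$
Since $\frac14\log3+\frac12<1$, we obtain for all real $t$
$$|P(t)|\le w(t):=\exp\min\{\omega(|t|),\ 21\epsilon|t|\}.\tag{5}$$

The function $\log(2-e^{-x})$ is concave and vanishes at $0$. At $x=1$ it exceeds $0.48$, so it is at least $0.48x$ on $[0,1]$. Therefore
$$P(iy)\ge e^{9\epsilon y}\quad(0\le y\le T_0),\qquad P(iy)\ge1\quad(y\ge0).\tag{6}$$

**Step 2: two close functions with separated frequencies.** Choose a multiple $\lambda_*$ of $1/T_0$ in $[5\epsilon,6\epsilon]$, and write
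$$H(z)=e^{i\lambda_*z}P(z)=\sum_\lambda c_\lambda e^{i\lambda z}.$$
Its frequencies $\lambda$ lie in $[5\epsilon,27\epsilon]$. By (6) and $\epsilon T_0\ge1$,
$$\Phi:=\sum_\lambda\frac{c_\lambda}\lambda=\int_0^\infty H(iy)\,dy\ \ge\ \int_0^{T_0}e^{3\epsilon y}\,dy\ \ge\ \frac{e^{\epsilon T_0}}\epsilon .\tag{7}$$
The function $F(t)=\Phi^{-1}\sum_\lambda(c_\lambda/\lambda)e^{i\lambda t}$ satisfies $F(0)=1$ and $F'=iH/\Phi$.

Let $\xi_0=1/t_\ell\le\epsilon$. Every frequency so far is an integer multiple of $\xi_0$. With $r=\lceil\epsilon/\xi_0\rceil$, define
$$D(t)=\frac1r\sum_{k=0}^{r-1}e^{ik\xi_0t},\qquad f_0=D^2,\qquad f_1=D^2F .$$
The frequencies of $f_0$ lie in $[0,2\epsilon]$ and those of $f_1$ lie in $[5\epsilon,29\epsilon]$. Both functions equal $1$ at $t=0$.

Write $f\prec(a,v)$ if $|f^{(m)}(t)|\le a^mv(t)$ for all $m\ge0$ and $|t|\le\pi/\xi_0$. By the Leibniz rule, $f\prec(a,v)$ and $\tilde f\prec(\tilde a,\tilde v)$ imply $f\tilde f\prec(a+\tilde a,\,v\tilde v)$.

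Each factor $2-e^{i\xi t}$ has modulus at least $1$, so it is $\prec(\xi,|2-e^{i\xi t}|)$. By (5), $H\prec(27\epsilon,w)$. As $w$ is nondecreasing in $|t|$, it follows that
$$F-1\prec\big(27\epsilon,\ \Phi^{-1}(|t|+1/\epsilon)\,w\big).$$

For $|t|\le\pi/\xi_0$, any sum of consecutive terms $e^{ik\xi_0t}$ has modulus at most $\pi/(\xi_0|t|)$. The coefficients $(k\xi_0)^m$ are nondecreasing in $k$ and at most $\epsilon^m$. Summation by parts thus gives $D\prec(\epsilon,\psi)$, where $\psi(t)=\min\{1,\pi/(\epsilon|t|)\}$. Altogether,
$$f_1-f_0\prec\big(29\epsilon,\ \Phi^{-1}(|t|+1/\epsilon)\,\psi^2w\big).\tag{8}$$

**Step 3: the matrix.** Let $\mathcal X$ be the span of the functions $e^{ik\xi_0t}$ with $0\le k\xi_0\le29\epsilon$. Its dimension is at most $29\epsilon t_\ell+1\le30\epsilon T_1$. Give it the Hilbert norm
$$\|f\|^2=\sum_{m\ge0}(60\epsilon)^{-2m}\int_{-\pi/\xi_0}^{\pi/\xi_0}\frac{|f^{(m)}(t)|^2}{w(t)^2}\,dt .$$
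The series converges because all frequencies are at most $29\epsilon$.

Let $M$ be the matrix of $-i\,d/dt$ in an orthonormal basis of $\mathcal X$. The exponentials form an eigenbasis, with eigenvalues $k\xi_0$. Shifting the index $m$ shows that $\|M\|\le60\epsilon$.

The operator $e^{isM}$ is translation by $s$. Let $\bar w(t)=w(\operatorname{dist}(t,\frac{2\pi}{\xi_0}\mathbb Z))$ be the periodic extension of $w$. On $[0,\infty)$, the function $\log w$ is a weight, so it is nondecreasing and subadditive. Hence $\bar w(t)\le w(s)\,\bar w(t-s)$. Changing variables in each integral gives $\|e^{isM}\|\le w(s)\le e^{\omega(|s|)}$. This proves part 1.

Put $\phi_i=f_i/\|f_i\|$. Part 2 is then clear. By (8),
$$\|f_1-f_0\|^2\le\frac2{\Phi^2}\int_{\mathbb R}(|t|+1/\epsilon)^2\psi(t)^4\,dt=O(\Phi^{-2}\epsilon^{-3}).$$
For $|t|\le1/(4\epsilon)$ we have $|f_0(t)|\ge1-2\epsilon|t|\ge1/2$ and $w(t)\le e^6$. So $\|f_0\|^2=\Omega(1/\epsilon)$. By (7),
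$$\|\phi_0-\phi_1\|\le\frac{2\|f_1-f_0\|}{\|f_0\|}=O\Big(\frac1{\epsilon\Phi}\Big)=O(e^{-\epsilon T_0}).$$
This proves part 3. ∎

### C. Proof of Theorem 1

For the upper bounds, suppose that $\tau$ is finite. Apply Theorem 7 with $\delta=1/10$ and $T=\max\{\tau(\epsilon/50),C/\epsilon\}$. By (1), $\omega(T)\le\epsilon T/50$. Therefore
$$W\le\frac\Lambda\epsilon\,(\epsilon T)\,e^{\epsilon T/50}=O\Big(\frac\Lambda\epsilon\,e^{\epsilon\tau(\epsilon/50)}\Big).$$

For the lower bounds, note that $\mathcal C_\omega$ is closed under unitary similarities and real shifts of $M$. If $\epsilon\tau(200\epsilon)\le1$, apply Corollary 9 to $M=\operatorname{diag}(0,3\epsilon)$ and the two basis vectors.

Otherwise take any $T_0$ with $1/\epsilon\le T_0<\tau(200\epsilon)$. Then $\mathcal I(T_0)>200\epsilon$, so Proposition 10 applies with some finite $T_1$. Since $60\epsilon\le\Lambda/4$, Corollary 9 gives
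$$Q_\phi=\Omega(e^{\epsilon T_0}),\qquad Q_A=\Omega\Big(\frac\Lambda\epsilon e^{\epsilon T_0}\Big),$$
and $Q_B=\Omega(\kappa\Lambda e^{\epsilon T_0}/\epsilon)$ if $\kappa\ge8$. Now let $T_0$ increase to $\tau(200\epsilon)$, which may be infinite. ∎

**Corollary 11.** *Let $\omega(t)=t/\log(e+t)$, fix $\epsilon\le\Lambda/240$, and put $a=e^{-200\epsilon}$. For large $n$, the instances of dimension $n$ in $\mathcal C_\omega$ require $\exp(\Omega(n^a))$ queries to $U_A$. The implied constant depends on $\epsilon$.*

*Proof.* Take $T_1=n/(30\epsilon)$ and $e+T_0=(e+T_1)^a$. The integral in Proposition 10 is at least
$$\log\log(e+T_1)-\log\log(e+T_0)=200\epsilon .$$
Pad the resulting matrix with zeros to size $n$ and apply Corollary 9. ∎

## V. Some corollaries

The standing assumptions of Section I A remain in force. No bound on $\kappa_E$ is assumed.

### A. Hermitian pairs with few negative eigenvalues

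**Corollary 12.** *Fix $k\ge0$. Consider the instances in which $A,B$ are Hermitian and $B$ has at most $k$ negative eigenvalues. For sufficiently small $\epsilon/\Lambda$, and with constants depending on $k$,*
$$\Omega\big((\Lambda/\epsilon)^{2k+1}\big)\ \le\ Q_A\ \le\ \widetilde O\big(\sqrt\kappa\,(\Lambda/\epsilon)^{2k+1}\big).$$

*Proof.* **Upper bound.** We use the definitizing polynomial from the theory of Pontryagin spaces [20] to show that
$$\|e^{itM}\|\le\sqrt\kappa\,(1+2\Lambda|t|)^{2k}.\tag{9}$$
Replace the pair by $(|B|^{-1/2}A|B|^{-1/2},\ \operatorname{sgn}B)$. This conjugates $M$ by $|B|^{1/2}$, whose condition number is at most $\sqrt\kappa$, and keeps $\|M\|\le\Lambda$. It therefore suffices to prove (9), without the factor $\sqrt\kappa$, for unitary $B$.

Distinct eigenspaces are $B$-orthogonal and together span the whole space. So we can choose eigenvectors with $E_i^\dagger BE_j=\sigma_j\delta_{ij}$, where $\sigma_j=\pm1$. By the law of inertia, at most $k$ of the signs are negative. For every function $f$,
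$$f(M)=\sum_jf(\lambda_j)\,\sigma_jE_jE_j^\dagger B .$$
Let $q(x)=\prod_{\sigma_j=-1}(x-\lambda_j)^2$, and denote its roots by $z_1,\dots,z_m$, so that $m\le2k$. The numbers $\sigma_jq(\lambda_j)$ are all nonnegative. Hence
$$\|q(M)f(M)\|\le\|q(M)\|\max_j|f(\lambda_j)| .$$

Newton interpolation at the real nodes $z_l$ gives
$$e^{itx}=\sum_{r<m}d_r\prod_{l\le r}(x-z_l)+q(x)\,d(x).$$
The Hermite–Genocchi formula for divided differences gives $|d_r|\le|t|^r/r!$, and $|d(x)|\le|t|^m/m!$ for real $x$. Since $\|M-z_l\|\le2\Lambda$, we obtain $\|e^{itM}\|\le\sum_{r\le2k}(2\Lambda|t|)^r/r!$. This implies (9).

The weight $\omega(t)=\frac12\log\kappa+2k\log(1+2\Lambda t)$ satisfies $\mathcal I(T)\le(\omega(T)+2k)/T$. So Theorem 7 applies with some $T=O(\epsilon^{-1}\log(\kappa\Lambda/\epsilon))$, and gives the upper bound.

**Lower bound.** Let $d=2k+1$, let $N$ be the $d\times d$ upper shift, and put
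$$G_\pm=N+N^T\pm\tfrac12e_de_1^T .$$
Their characteristic polynomials are $\mathsf U_d(x/2)\mp\frac12$, where $\mathsf U_d(\cos\vartheta)=\sin((d+1)\vartheta)/\sin\vartheta$ is the Chebyshev polynomial of the second kind. At the points $\vartheta=(j+\frac12)\pi/(d+1)$, $0\le j\le d$, the values of $\mathsf U_d$ alternate in sign and have modulus at least $1$. So $G_+$ and $G_-$ each have $d$ distinct real eigenvalues, and they have none in common. Let $\gamma>0$ be the distance between the two spectra.

Take $r=48\epsilon/(\gamma\Lambda)\le1$ and $\Gamma=\operatorname{diag}(r,r^2,\dots,r^d)$. Define
$$M_\pm=\frac{\Lambda r}{16}\,\Gamma G_\pm\Gamma^{-1}=\frac\Lambda{16}\Big(N+r^2N^T\pm\frac{r^d}2e_de_1^T\Big).$$
Their spectra are $3\epsilon$ apart, $\|M_\pm\|\le\Lambda/4$, and $\|M_+-M_-\|=\Lambda r^d/16$.

Let $J$ be the matrix that reverses the coordinates. It has exactly $k$ negative eigenvalues, and the matrices $JM_\pm$ are real symmetric. Part 1 of Lemma 8, with any $\phi$, gives $Q_A=\Omega(r^{-d})$. ∎

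The matrices $M_\pm$ have $\kappa_E=O(r^{-2k})$. The lower bound is therefore $\Omega(\kappa_E\Lambda/\epsilon)$. On these instances, the product of $\kappa_E$ and $1/\epsilon$ in [1] cannot be improved.

### B. Nearly Hermitian matrices

Henrici's departure from normality [21] is $(\|M\|_F^2-\sum_j|\lambda_j|^2)^{1/2}$. It equals the Frobenius norm of the strictly triangular part of a Schur form of $M$.

**Corollary 13.** *Let $\epsilon\le\Lambda/240$. For the instances whose departure from normality is at most $\nu$,*
$$c\,\frac\Lambda\epsilon\,e^{c\nu^2/\epsilon^2}\ \le\ Q_A\ \le\ \widetilde O\Big(\frac\Lambda\epsilon\,e^{C\nu^2/\epsilon^2}\Big).$$

*Proof.* For a matrix with real eigenvalues, a bound of Gil' [22, Chapter 2] states that
$$\|e^{itM}\|\le\sum_{m\ge0}\frac{(\nu|t|)^m}{(m!)^{3/2}} .$$
Since $\sum_m y_m^{3/2}\le(\sum_m y_m)^{3/2}$ for $y_m\ge0$, the weight $\omega(t)=\frac32(\nu t)^{2/3}$ is admissible. It has $\tau(\epsilon)=O(\nu^2/\epsilon^3)$, so Theorem 1 gives the upper bound.

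For the lower bound, let $d=1+\lfloor\nu^2/(36\epsilon^2)\rfloor$. If $d=1$, use $\operatorname{diag}(0,3\epsilon)$ as before. Otherwise let $M$ be the $d\times d$ upper bidiagonal matrix with superdiagonal entries $6\epsilon$. Its first $d-1$ diagonal entries are distinct numbers in $[0,\epsilon/2]$, and its last is $3\epsilon$. Then $\|M\|\le9\epsilon$, and its departure from normality is at most $\nu$.

The unit eigenvector $x$ for the eigenvalue $3\epsilon$ satisfies $|x_j|\ge2|x_{j+1}|$, so $|x_d|\le2^{1-d}$. The vector $x-x_de_d$ lies in the span of the other eigenvectors. Corollary 9 thus applies with $\theta\le2^{2-d}$. ∎

**Corollary 14.** *Let $s_1\ge s_2\ge\dots>0$ and $\epsilon\le\Lambda/240$. Consider the instances in which the $j$-th largest singular value of $\operatorname{Im}M$ is at most $s_j$ for every $j$. Then $Q_A<\infty$ if and only if $\sum_js_j/j<\infty$.*

This is the condition that defines Matsaev's operator ideal. Both directions adapt classical arguments about that ideal [12, 23].

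*Proof.* Suppose that the sum converges. Appendix A shows that the class lies in some $\mathcal C_\omega$ with $\mathcal I(1)<\infty$, so Theorem 1 applies.

Suppose that it diverges. Then $\sum_js_{2j}/j$ diverges too. For $n>2m$, consider the Hermitian circulant matrix
$$K_{uv}=\frac{2i}n\sum_{j=1}^ms_{2j}\sin\frac{2\pi j(u-v)}n .$$
Its nonzero eigenvalues are $\pm s_2,\dots,\pm s_{2m}$, so its singular values obey the required bounds.

Let $Z$ be the strictly lower triangular part of $2iK$. Then $\operatorname{Im}Z=K$. For the uniform unit vector $\mathbf 1$,
$$\lim_{n\to\infty}\mathbf 1^\dagger Z\,\mathbf 1=-4\sum_{j=1}^ms_{2j}\int_0^1(1-x)\sin(2\pi jx)\,dx=-\frac2\pi\sum_{j=1}^m\frac{s_{2j}}j .$$
So $R=\|\operatorname{Re}Z\|$ can be made arbitrarily large. Set
$$M_0=\frac\Lambda{8R}\operatorname{Re}Z,\qquad M_1=\frac\Lambda{8R}Z+D,$$
where $D$ is a real diagonal matrix with distinct entries and $\|D\|\le\Lambda/R$. For large $R$, both matrices belong to the class and have norm at most $\Lambda/4$.

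Let $\phi$ be an eigenvector of $M_0$ with eigenvalue $\pm\Lambda/8$. All eigenvalues of $M_1$ have modulus at most $\Lambda/R$, so Lemma 8 applies for large $R$. Since $\|M_0-M_1\|\to0$ as $R\to\infty$, we get $Q_A=\infty$. ∎

## Appendix A: Complement to the proof of Corollary 14

After rescaling we may assume that $\Lambda=1$ and $s_1\le1$. Fix $m\ge1$ and put $\eta=\eta_m=\max\{s_m,m^{-1/2}\}$. Write $M=M'+iK$, where $K$ is Hermitian of rank at most $m$, $\|K\|\le1$, and $\|\operatorname{Im}M'\|\le\eta$.

For $\operatorname{Im}z>2\eta$ we have $\|(M'-z)^{-1}\|\le1/(\operatorname{Im}z-\eta)\le1/\eta$, and
$$M-z=(I+X(z))(M'-z),\qquad X(z)=iK(M'-z)^{-1}.$$
The matrix $I+X(z)$ is invertible because $M$ has real eigenvalues. At most $m$ of its singular values exceed $1$, and none exceeds $2/\eta$. Therefore
$$u(z)=m\log(2/\eta)-\log|\det(I+X(z))|$$
is a nonnegative harmonic function on this half-plane, and $\|(I+X(z))^{-1}\|\le e^{u(z)}$.

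On the line $\operatorname{Im}z=3$ we have $\|X(z)\|\le1/2$, so $u\le m\log(4/\eta)$ there. By the Poisson representation, $(y-2\eta)\,u(x+iy)$ is nondecreasing in $y$. On the line $\operatorname{Im}z=3\eta$ this gives
$$u(z)\le\frac{3m}\eta\log\frac4\eta\le12m^2,\qquad\|(M-z)^{-1}\|\le\frac{e^{u(z)}}\eta\le e^{13m^2}.$$
The same bound holds on $\operatorname{Im}z=-3\eta$.

Now apply Cauchy's formula to $e^{itM}$ on the rectangle with corners $\pm2\pm3i\eta$. On its vertical sides the resolvent has norm at most $1$. We obtain
$$\log\|e^{itM}\|\le\omega(|t|),\qquad\omega(t):=\inf_{m\ge1}\,(3\eta_mt+Cm^2).$$
This function is nonnegative, nondecreasing and concave, so it is a weight. Taking $m=\lceil t^{1/3}\rceil$ for $t\ge1$ gives
$$\frac{\omega(t)}{t^2}\le\frac{3s_{\lceil t^{1/3}\rceil}}t+O(t^{-7/6}).$$
Hence $\mathcal I(1)=O(1+\sum_js_j/j)<\infty$.

## Appendix B: The linear system of Shao and Liu

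We proved Theorem 7 without using the condition number estimate of [1], because the Fourier collocation matrix used there is singular on some admissible inputs.

Take $n=1$, $B=1$ and $A=\lambda$, and let $d_0<\dots<d_{p-1}$ be the frequencies of that method. Its first equation prescribes $\sum_kc_k$. The other equations say that $(\lambda-d_k)c_k$ does not depend on $k$. So $c_k=1/(\lambda-d_k)$ is a null vector whenever $\sum_k1/(\lambda-d_k)=0$. This happens at one point between each two consecutive frequencies. The system (4) is always invertible.
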